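\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ST}{^{\mathsf T}}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\begin{document}
\begin{center}
{\bf\Large Sharp Leverage Conditions for Asymptotic Efficiency in Generalized Linear Models with a Diverging Number of Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the standard estimators of a generalized linear model when the design is an arbitrary nonrandom matrix and the true linear predictors are bounded. Let $p$ be the number of covariates and $\eps$ the largest leverage. Consider Poisson regression, or binary regression with a smooth and strictly concave log-likelihood, and suppose that $\eps\to0$ and $\eps\log p$ stays below a constant. We prove that a nonrandom shift of the score equation gives an estimator that is asymptotically efficient in every direction, and that the maximum likelihood estimator is efficient if and only if this shift is negligible. In the same models, Firth's bias-reducing equation has an efficient root whenever $\eps^3p\to0$, which allows $p=o(n^{3/4})$ when the leverages are balanced. The method also decides a question of Huber on robust regression with symmetric errors. For smooth, bounded, odd and monotone scores, $\eps\to0$ does not imply asymptotic normality, but it does once $\eps\log p$ stays below a constant. Examples show that the orders of these conditions are sharp.
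\end{abstract}

\section{Introduction}\label{sec1}
Generalized linear models (GLMs) are now routinely fitted with many covariates, to designs that look nothing like a random sample. Spline bases, fixed effects and data collected by different clients are common examples. For least squares, the validity of the normal approximation in such designs has long been understood. \citet{huber73} showed that every linear contrast is asymptotically normal as soon as the largest leverage $\eps$ tends to zero, whatever the number of covariates $p$. Since $\eps\ge p/n$, we call a design \emph{balanced} if $\eps=O(p/n)$. For balanced designs, Huber's condition is simply $p=o(n)$.

Much less is known for nonlinear estimators. For robust regression, \citet{huber73} required $\eps p^2\to0$ and \citet{ym} required $\eps p^{3/2}\to0$. \citet{portnoy85} reached $(p\log n)^{3/2}=o(n)$ under further design conditions, and \citet{mammen} obtained a stochastic expansion under $\eps n^{1/3}(\log n)^{2/3}\to0$. All of these stop before $p=n^{2/3}$. \citet[Section 7.4]{huber81} conjectured that $\eps p\to0$ is sufficient in general, and suggested that $\eps\to0$ might be enough when the loss and the errors are symmetric. For exponential families and general M-estimators, see \citet{haberman}, \citet{portnoy88}, \citet{heshao} and \citet{gn}.

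Our starting point is the work of \citet{zhou} on distributed GLMs. Their estimators are measured against the pooled maximum likelihood estimator (MLE). They establish its asymptotic efficiency for fixed designs when $p=o(\sqrt n)$, under the additional condition
\begin{equation}\label{four}
\sup_{\|\alpha\|=1}\sum_{i=1}^n|\alpha\ST z_i|^4=O(n).
\end{equation}
This condition hides a restriction on the dimension. A well-conditioned design has a row with $\|z_i\|^2\ge cp$, and taking $\alpha=z_i/\|z_i\|$ in \eqref{four} forces $p=O(\sqrt n)$. To learn what happens beyond $\sqrt n$, on the pooled data or on a single client, one has to do without \eqref{four}.

Recent results in higher dimensions use other kinds of structure. \citet{elk} and \citet{sur} treat $p$ proportional to $n$ for Gaussian designs. \citet{lei} prove coordinatewise normality in that regime for strongly convex losses, under design conditions that they verify for random matrices. For independent and identically distributed (i.i.d.) data, \citet{lin} show that the jackknife works up to about $p=n^{2/3}$, and \citet{ck} construct higher-order estimators of linear projection parameters for $p\log^2n=o(n)$. For stratified models, \citet{sartori} and \citet{lunardon} show that modified profile likelihood and Firth's adjustment allow the number of strata to be of smaller order than the cube of the stratum size. We know of no comparable theory for the MLE or for Firth's estimator in arbitrary designs.

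This paper makes three contributions. The results for GLMs assume bounded true linear predictors, and the first two concern Poisson regression and binary regression with a strictly concave log-likelihood.

First, we give a necessary and sufficient condition for the efficiency of the MLE. It applies to every sequence of designs with $\eps\to0$ and $\eps\log p\le c_0$, and so to balanced designs with $p$ up to order $n/\log n$. Throughout this range the only obstacle to efficiency is one nonrandom vector, which we compute to first order.

Second, we prove that Firth's equation has an efficient root for every design with $\eps^3p\to0$. Thus the exponent known for stratified models holds with no structure at all, and a widely used estimator remains valid up to $p=o(n^{3/4})$ in balanced designs.

Third, we answer Huber's questions for smooth bounded scores. The condition $\eps p\to0$ is sufficient. Under symmetry, $\eps\to0$ is not sufficient, even for normal errors, but it becomes so when $\eps\log p\le c_0$. Both statements about the symmetric case also hold for Huber's own score, when the errors have a continuous positive density.

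The proofs compare fits that differ in one observation, as in \citet{elk} and \citet{sur}, and use Poincar\'e inequalities, as in \citet{lei}. The new ingredient is Lemma \ref{lem2}. It shows that the matrix of all such differences has bounded operator norm, for every outcome and every design with small leverages.

Section \ref{sec2} fixes the notation. Section \ref{sec3} states the results and applies them to the distributed estimator of \citet{zhou}. Section \ref{sec4} shows that the leverage conditions are sharp, and Section \ref{sec5} concludes. The theorems are proved in the Appendix.

\section{Notations}\label{sec2}
The responses $y_1,\dots,y_n$ are independent with densities $c(y)\exp\{y\theta_i-b(\theta_i)\}$, where $\theta_i=u(z_i\ST\beta)$. The design is $Z=(z_1,\dots,z_n)\ST\in\R^{n\times p}$. The mean and variance of $y_i$ are $h(z_i\ST\beta)$ and $v(z_i\ST\beta)$, so that $u'=h'/v$, and we put $w=(h')^2/v$. The log-likelihood is $L_n(\beta)$. The score and the Fisher information are
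\[
S_n(\beta)=\sum_{i=1}^nz_iu'(z_i\ST\beta)\{y_i-h(z_i\ST\beta)\},\qquad
F_n(\beta)=\sum_{i=1}^nw(z_i\ST\beta)z_iz_i\ST .
\]
The leverages and the score adjustment of \citet{firth} and \citet{kf09} are
\[
\ell_i(\beta)=w(z_i\ST\beta)\,z_i\ST F_n^{-1}(\beta)z_i,\qquad
A_n(\beta)=\sum_{i=1}^nz_i\,\ell_i(\beta)\frac{h''(z_i\ST\beta)}{2h'(z_i\ST\beta)} .
\]
At the true value $\beta_0$ we write $\eta_i=z_i\ST\beta_0$, $w_i=w(\eta_i)$, $F_n=F_n(\beta_0)$, $\ell_i=\ell_i(\beta_0)$ and $\eps=\max_i\ell_i$. Note that $\sum_i\ell_i=p$ and $\sum_i\ell_i^2\le\eps p$. All of $p$, $Z$ and $\beta_0$ may change with $n$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $x\circ x'$ the entrywise product. The positive constants $c$ and $C$ do not depend on $n$, $p$ or $Z$.

An estimator $\hat\beta$ is called \emph{efficient} if it exists with probability tending to one and
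\[
\alpha_n\ST F_n^{1/2}(\hat\beta-\beta_0)\to_dN(0,1)
\]
for every nonrandom sequence of unit vectors $\alpha_n\in\R^p$.

\section{Asymptotic efficiency under leverage conditions}\label{sec3}
\subsection{The MLE}
We use the following assumptions.

\begin{assumption}\label{A1}
The matrix $Z$ is nonrandom and has rank $p$, and $\max_i|\eta_i|\le B_0$ for a constant $B_0$.
\end{assumption}

\begin{assumption}\label{A2}
The family and the link do not depend on $n$. The function $u$ is infinitely differentiable and maps $\R$ into the interior of the natural parameter space, and $h'>0$.
\end{assumption}

\begin{assumption}\label{A3}
Either the responses are Poisson and $h=\exp$, or they are binary and the functions $\log h$ and $\log(1-h)$ have strictly negative second derivatives.
\end{assumption}

Bounded predictors are also used by \citet{zhou}. Assumption \ref{A3} covers their three examples, namely probit, logistic and Poisson regression. No eigenvalue or moment condition is placed on $Z$.

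We begin with an elementary result, which holds for every link and shows that \eqref{four} is not needed.

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{A1} and \ref{A2} hold. If $\sum_i\ell_i^2\to0$, and in particular if $\eps p\to0$, then the equation $S_n(\beta)=0$ has an efficient root.
\end{theorem}

The main theorem covers a far larger range.

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{A1}--\ref{A3} hold. There are constants $c_0,C>0$, depending only on $B_0$ and the model, with the following property. If $\eps\to0$ and $\eps\log p\le c_0$, then for large $n$ there is a nonrandom vector
\begin{equation}\label{Astar}
A_n^*=\sum_{i=1}^nz_i\,\ell_i\Big\{\frac{h''(\eta_i)}{2h'(\eta_i)}+r_i\Big\},\qquad\max_i|r_i|\le C\eps,
\end{equation}
such that the following statements hold.
\begin{itemize}
\item[(i)] With probability tending to one, the equation $S_n(\beta)+A_n^*=0$ has a unique root, and this root is efficient.
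\item[(ii)] The MLE $\hat\beta$ is efficient if and only if $\|F_n^{-1/2}A_n^*\|\to0$.
\item[(iii)] If $\eps^3p\to0$, the MLE is efficient if and only if $\|F_n^{-1/2}A_n(\beta_0)\|\to0$.
\item[(iv)] If $\eps^2p\to0$, then $\hat\beta-b_n$ is efficient for some nonrandom vectors $b_n$.
\end{itemize}
\end{theorem}

The vectors $A_n^*$ and $b_n$ depend on $\beta_0$, so (i) and (iv) describe the likelihood equations and do not give feasible estimators. The vector $-F_n^{-1}A_n(\beta_0)$ is the first-order bias of \citet{cm}. By (iii), this classical quantity alone decides whether the MLE is efficient when $\eps^3p\to0$. The form \eqref{Astar} gives explicit answers in higher dimensions too.

\begin{corollary}\label{cor1}
Suppose Assumption \ref{A1} holds, the design is balanced, and $p\log p=o(n)$.
\begin{itemize}
\item[(i)] In Poisson regression with an intercept, the MLE is efficient if and only if $p=o(\sqrt n)$. The same is true in logistic and probit regression if $\liminf p^{-1}\sum_i\ell_i\eta_i^2>0$.
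\item[(ii)] In logistic and probit regression with $\beta_0=0$, the MLE is efficient.
\end{itemize}
\end{corollary}

Part (i) shows that the rate $p=o(\sqrt n)$ is necessary for each such design, and not only for a least favorable one.

\subsection{Firth's estimator}
Replacing the unknown shift $A_n^*$ by $A_n(\beta)$ gives Firth's equation. For canonical links it is the stationarity equation of $L_n(\beta)+\frac12\log\det F_n(\beta)$; see \citet{firth} and \citet{kf21}.

\begin{theorem}\label{thm3}
Suppose Assumptions \ref{A1}--\ref{A3} hold and $\eps^3p\to0$. Then the equation $S_n(\beta)+A_n(\beta)=0$ has an efficient root $\hat\beta^F$, and $\max_i|z_i\ST(\hat\beta^F-\beta_0)|\to0$ in probability. In logistic and Poisson regression, with probability tending to one, $\hat\beta^F$ is the unique global maximizer of $L_n+\frac12\log\det F_n$.
\end{theorem}

The uniform bound implies $\|F_n^{-1/2}F_n(\hat\beta^F)F_n^{-1/2}-I\|\to0$ in probability. The usual Wald interval for any given contrast is therefore asymptotically valid.

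\subsection{Robust regression}
Let $y_i=z_i\ST\beta_0+\xi_i$ with i.i.d.\ errors $\xi_i$ and a nonrandom design of rank $p$. Let $\hat\beta$ minimize $\sum_i\rho(y_i-z_i\ST\beta)$, where $\rho$ is convex and $\psi=\rho'$. The loss and the error law do not depend on $n$. Here $\ell_i=z_i\ST(Z\ST Z)^{-1}z_i$. Put $\kappa=\E\psi'(\xi_1)$ and $\sigma^2=\E\psi^2(\xi_1)/\kappa^2$.

\begin{assumption}\label{A4}
The functions $\psi,\psi',\psi''$ are bounded and continuous, $\E\psi(\xi_1)=0$, $\kappa>0$ and $\sigma>0$.
\end{assumption}

\begin{theorem}\label{thm4}
There is $c_0>0$, depending only on $\rho$ and the error law, with the following property. In each case below, $\hat\beta$ exists and is unique with probability tending to one, and
\[
\alpha_n\ST(Z\ST Z)^{1/2}(\hat\beta-\beta_0)\to_dN(0,\sigma^2)
\]
for every nonrandom sequence of unit vectors $\alpha_n$.
\begin{itemize}
\item[(i)] Assumption \ref{A4} holds and $\sum_i\ell_i^2\to0$.
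\item[(ii)] Assumption \ref{A4} holds, $\psi$ is odd, the errors are symmetric, $\eps\to0$ and $\eps\log p\le c_0$.
\item[(iii)] $\psi(x)=\max\{-k,\min(x,k)\}$ with $k>0$, the errors have a symmetric density that is bounded away from zero on $[-k-1,k+1]$, $\eps\to0$ and $\eps\log p\le c_0$.
\end{itemize}
\end{theorem}

Part (i) contains the condition $\eps p\to0$ conjectured by Huber. For balanced designs it is essentially due to \citet{mammen}. Parts (ii) and (iii) allow balanced designs with $p$ of order $n/\log n$, with no moment condition on the errors. Example \ref{ex5} shows that the logarithm cannot be removed.

\subsection{One-step distributed estimator}
Let the data be divided among $K$ clients, with designs $Z_k$, sample sizes $n_k$ and local MLEs $\hat\beta_k$. Following \citet{hh}, \citet{zhou} use two rounds of communication to compute
\[
\bar\beta=\sum_{k=1}^K\frac{n_k}n\hat\beta_k,\qquad\bar\beta^{(1)}=\bar\beta+F_n^{-1}(\bar\beta)S_n(\bar\beta).
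\]
They require $K=O(\sqrt{n/p})$ and impose \eqref{four} on each client, which forces $p^2=O(n_k)$. Our bounds apply to the local fits without that restriction.

\begin{theorem}\label{thm5}
Suppose Assumptions \ref{A1}--\ref{A3} hold, $\max_i\|z_i\|^2=O(p)$, and the pooled design satisfies \eqref{four}. Suppose that $Kn_k/n$ and the eigenvalues of $Z_k\ST Z_k/n_k$ are bounded away from zero and infinity, uniformly in $k$. If $p=o(\sqrt n)$ and $K=o(n^{3/4}/p)$, then $\bar\beta^{(1)}$ is efficient.
\end{theorem}

Because $p=o(\sqrt n)$, this range of $K$ strictly contains $K=O(\sqrt{n/p})$.

\section{Sharpness}\label{sec4}
Table \ref{tab1} collects the leverage conditions. In each row, the conclusion can fail if the quantity in the second column is merely bounded.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}\hline
Conclusion&Condition&Balanced designs&Example\\\hline
MLE efficient&$\eps p\to0$&$p=o(n^{1/2})$&\ref{ex1}\\
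MLE efficient after recentering&$\eps^2p\to0$&$p=o(n^{2/3})$&\ref{ex2}\\
Firth's estimator efficient&$\eps^3p\to0$&$p=o(n^{3/4})$&\ref{ex3}\\
Normality under symmetry, given $\eps\to0$&$\eps\log p\le c_0$&$p\le cn/\log n$&\ref{ex4}, \ref{ex5}\\\hline
\end{tabular}
\caption{Leverage conditions, under the model assumptions of Section \ref{sec3}.}\label{tab1}
\end{table}

All the examples are balanced and have $\beta_0=0$, and $T\to\infty$ through even integers. A \emph{one-way layout} has $p$ groups of size $T$, with one parameter $\beta_j$ for each group, so that $\eps=1/T$. We write $Y_j$ for the total response in group $j$.

We need one calculation. Let $Y$ be Poisson with mean $T$, fix $a>0$, and put $x=(Y+a)/T-1$. Then
\[
\E x=\frac aT,\quad\E x^2=\frac1T+\frac{a^2}{T^2},\quad\E x^3=\frac{1+3a}{T^2}+O(T^{-3}),\quad\E x^4=\frac3{T^2}+O(T^{-3}).
\]
Also $\E|x|^5=O(T^{-5/2})$, and the event $|x|>1/2$ is exponentially rare. Hence
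\begin{equation}\label{logmean}
\E\log\frac{Y+a}T=\frac{a-1/2}T-\frac{6a^2-12a+5}{12T^2}+O(T^{-5/2}).
\end{equation}
In the same way, this logarithm has variance $\{1+o(1)\}/T$ and fourth moment $O(T^{-2})$.

\begin{example}[MLE]\label{ex1}
In the Poisson one-way layout with $p=T$ we have $\eps p=1$ and $p=\sqrt n$. The MLE is not efficient, by Corollary \ref{cor1}.
\end{example}

\begin{example}[Recentered MLE]\label{ex2}
Take a Poisson one-way layout with $T^2$ groups. Add two groups of size $T/2$, with totals $Y_\pm$ and predictors $\tau\pm s$. Here $\tau=T^{-1}\sum_j\beta_j$, and $s$ is a new parameter. Then $1/T\le\eps\le2/T$, so $\eps^2p$ is bounded. With probability tending to one all totals are positive, and the MLE exists. It solves
\[
Te^{\tau}\sinh s=Y_+-Y_-,\qquad Te^{\beta_j}=Y_j+R,\qquad R=(Y_++Y_-)/T-e^\tau\cosh s .
\]
If $\hat\tau>-1/8$, then $R\le1/4$ outside an event of vanishing probability. This gives $\hat\tau\le T^{-1}\sum_j\log\{(Y_j+1/4)/T\}$, and the right side tends to $-1/4$ in probability by \eqref{logmean}. So $\hat\tau\le-1/8$ with probability tending to one, and then
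\[
\sqrt T\,|\sinh\hat s|\ge e^{1/8}\,|Y_+-Y_-|/\sqrt T .
\]
The standardized contrast for $s$ is $\sqrt T\hat s$. Its law is symmetric, and $(Y_+-Y_-)/\sqrt T\to_dN(0,1)$. Hence no recentering of $\sqrt T\hat s$ converges to $N(0,1)$.
\end{example}

\begin{example}[Firth's estimator]\label{ex3}
In the Poisson one-way layout with $p=T^3$ we have $\eps^3p=1$ and $\hat\beta_j^F=\log\{(Y_j+1/2)/T\}$. By \eqref{logmean} and Lyapunov's theorem, the standardized contrast $\sqrt{T/p}\sum_j\hat\beta_j^F$ converges to $N(-1/24,1)$.
\end{example}

\begin{example}[Symmetric logistic regression]\label{ex4}
In the logistic one-way layout with $p=2^T$ we have $\eps\log p=\log2$. The MLE fails to exist if the responses in some group are all equal. This has probability $1-(1-2^{1-T})^p\to1-e^{-2}$.
\end{example}

\begin{example}[Symmetric robust regression]\label{ex5}
Let the errors be standard normal. Let $\psi$ be continuous, odd, nondecreasing, positive on $(0,\infty)$ and constant on $[k,\infty)$. Huber's score and its smoothed versions are of this kind. Put $q=P(\xi_1>k+1)$ and $p=\lceil q^{-3T}\rceil$. To the one-way layout add one observation with covariate $\gamma(1,\dots,1)\ST$ and error $\xi_0$, where $0<\gamma\le p^{-1/2}$. Then $\eps T\to1$ and $\eps\log p\to3\log(1/q)$.

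The minimizers of the loss $\rho_j$ of group $j$ form a compact interval $[a_j,b_j]$. Every minimizer of the total loss satisfies
\[
\rho_j'(\hat\beta_j)=\gamma\,\psi\Big(\xi_0-\gamma\sum_r\hat\beta_r\Big),\qquad j=1,\dots,p .
\]
For fixed errors, the minimizers stay bounded as $\gamma\downarrow0$. They therefore converge to $(b_j)_j$ if $\xi_0>0$ and to $(a_j)_j$ if $\xi_0<0$. Choose $\gamma$ so small that, with probability at least $1-1/T$, every minimizer is within distance $1/T$ of this limit.

With probability at least $q^T$, half of the errors in group $j$ exceed $k+1$ and the other half lie below $-k-1$. Then $b_j-a_j\ge2$. Since $\sqrt p\,q^T\to\infty$, we get $\sqrt{T/p}\sum_j(b_j-a_j)\to\infty$ in probability. The sign of $\xi_0$ is independent of the intervals. So the standardized contrast, which is $\{1+o(1)\}\sqrt{T/p}\sum_j\hat\beta_j$, is not even bounded in probability, whichever minimizer is chosen.
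\end{example}

\section{Concluding remarks}\label{sec5}
In Poisson and strictly concave binary models with bounded predictors, the likelihood equations behave classically up to a nonrandom shift, provided that $\eps\to0$ and $\eps\log p$ is small. The limits on the dimension come from how an estimator treats this shift. The MLE ignores it, Firth's estimator removes its leading term, and symmetry makes it vanish.

Several questions remain. We have not determined the best constant $c_0$. Theorems \ref{thm2} and \ref{thm3} do not cover other response families or unbounded predictors. For noncanonical links, Theorem \ref{thm3} gives an efficient root but does not exclude other roots. Discontinuous scores, such as that of median regression, appear to need a different argument.

\section*{Appendix}
\noindent\textbf{A\quad Coordinates and proof of Theorem \ref{thm1}}
\medskip

Let $W=\diag(w_i)$, let $V$ be the column space of $W^{1/2}Z$, and let $\Pi$ be the orthogonal projection onto $V$, with columns $\Pi_i$. Then $\|\Pi_i\|^2=\Pi_{ii}=\ell_i$. Consequently
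\begin{equation}\label{lev}
|a_i|=|\Pi_i\ST a|\le\sqrt{\ell_i}\,\|a\|\qquad\text{for }a\in V.
\end{equation}
We represent $\beta$ by $t=W^{1/2}Z(\beta-\beta_0)\in V$. The map $\alpha\mapsto a=W^{1/2}ZF_n^{-1/2}\alpha$ is an isometry onto $V$, and $\alpha\ST F_n^{1/2}(\beta-\beta_0)=a\ST t$.

Put $e_i=\{y_i-h(\eta_i)\}/v(\eta_i)^{1/2}$ and $\eta_i(s)=\eta_i+s/\sqrt{w_i}$. Define
\[
\phi_i(s)=w_i^{-1/2}u'(\eta_i(s))\{y_i-h(\eta_i(s))\}=m_i(s)+e_ig_i(s),
\]
where $m_i$ and $g_i$ are nonrandom. With $\phi(t)=(\phi_i(t_i))_{i\le n}$ we have $S_n(\beta)=Z\ST W^{1/2}\phi(t)$, so the score equation is $\Pi\phi(t)=0$. Differentiation gives
\begin{equation}\label{taylor}
m_i(0)=0,\quad m_i'(0)=-1,\quad g_i(0)=1,\quad
\tfrac12m_i''(0)+g_i'(0)=-\gamma_i,\quad\gamma_i:=\frac{h''(\eta_i)}{2h'(\eta_i)\sqrt{w_i}}.
\end{equation}
The $e_i$ have uniformly bounded moments of every order. By \eqref{lev} and Lyapunov's theorem, $a\ST e\to_dN(0,1)$ for unit vectors $a\in V$ whenever $\eps\to0$.

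\begin{lemma}\label{lem1}
Let $(d_i,e_i)$ be independent pairs of centered variables with bounded fourth moments, and let $J=\Pi J\Pi$ be nonrandom. Then $\E\|\Pi(d\circ Je)\|^2\le C\|J\|^2\sum_i\ell_i^2$.
\end{lemma}
\begin{proof}
The vector equals $\sum_{i,j}\Pi_iJ_{ij}d_ie_j$. Its mean has squared norm at most $C\sum_iJ_{ii}^2$. After centering, terms belonging to different sets $\{i,j\}$ are orthogonal, so the total variance is at most $C\sum_{i,j}\ell_iJ_{ij}^2$. Finally, $|J_{ii}|\le\|J\|\ell_i$ and $\sum_jJ_{ij}^2\le\|J\|^2\ell_i$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
Put $\nu^2=\sum_i\ell_i^2$, $d_i=\phi_i'(0)+1$ and $H_i=\sup_{|s|\le1}|\phi_i''(s)|$. The variables $e_i=\phi_i(0)$ and $d_i$ are centered, and $e_i,d_i,H_i$ have bounded eighth moments.

Let $x=\Pi e$. Then $\E x_i^8\le C\ell_i^4$, so $\sum_i(1+H_i^2)x_i^4=O_p(\nu^2)$ and $\|x\|_\infty=o_p(1)$. By \eqref{lev} and $\eps\le\nu$, we have $\|t\|_\infty=o_p(1)$ uniformly on the ball $U=\{t\in V:\|t-x\|\le1\}$. Taylor's formula and Lemma \ref{lem1} give, with probability tending to one,
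\[
\|\Pi\phi(x)\|\le\|\Pi(d\circ x)\|+\Big(\sum_iH_i^2x_i^4\Big)^{1/2}=O_p(\nu).
\]
On $U$, the derivative of $t\mapsto t+\Pi\phi(t)$ has norm at most
\[
\|\Pi\,\diag(d)\Pi\|_F+\|t\|_\infty\big\{C+\|\Pi\,\diag(H-\E H)\Pi\|_F\big\}.
\]
Both Frobenius norms have second moment at most $C\nu^2$, so this bound is $o_p(1)$. With probability tending to one, the map is therefore a contraction of $U$ into itself. Its fixed point $\hat t$ is a root with $\|\hat t-x\|=O_p(\nu)$. Thus $a\ST\hat t=a\ST e+o_p(1)$.\qed

\bigskip
\noindent\textbf{B\quad Proof of Theorem \ref{thm2} and Corollary \ref{cor1}}
\medskip

\noindent\emph{Discrete derivatives.}
Suppose that the independent variables $e_j$ are all standardized two-point variables or all standardized Poisson variables. Let $e^{(j)}$ be obtained from $e$ by switching the $j$th value, or by raising the $j$th count by one. Put
\[
\Delta_j=e_j^{(j)}-e_j,\qquad\nabla_jX=\{X(e^{(j)})-X(e)\}/\Delta_j .
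\]
We assume $|\Delta_j|\le C$, which holds under Assumptions \ref{A1}--\ref{A3}. For functions $X$ of polynomial growth,
\begin{equation}\label{ibp}
\E(e_jX)=\E\nabla_jX,\qquad\Var X\le\sum_j\E(\nabla_jX)^2 .
\end{equation}
In the two-point case $X$ is affine in $e_j$, which gives the identity, and the inequality is that of Efron and Stein. In the Poisson case these are the Chen--Stein identity and the Poisson Poincar\'e inequality.

If $\sum_j(\nabla_jX)^2\le v_0$ and $\max_j|\nabla_jX|\le b_0$ for all outcomes, then
\begin{equation}\label{conc}
P(|X-\E X|>s)\le2\exp\{-c\min(s^2/v_0,\ s/b_0)\}.
\end{equation}
For two-point variables, apply Theorem 6.7 of \citet{blm} to $\pm X$. It bounds the upper tail by $e^{-s^2/(2v_1)}$ when $\sum_j(X-\inf_{e_j}X)^2\le v_1$. For Poisson variables, apply Proposition 3.1 of \citet{wu} to $\pm X$. It bounds the upper tail by $\exp\{-\frac s{2b_1}\log(1+b_1s/v_0)\}$ when raising one count changes $X$ by at most $b_1$.

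\medskip
\noindent\emph{A modified equation.}
Fix $\delta\in(0,1]$. Let $\chi$ be a smooth odd function with $0\le\chi'\le1$, equal to $s$ on $[-\delta,\delta]$ and constant on $[2\delta,\infty)$. Set
\[
\tilde\phi_i(s)=\phi_i(\chi(s))+m_i'(0)\{s-\chi(s)\}=\tilde m_i(s)+e_i\tilde g_i(s).
\]
This agrees with $\phi_i$ on $[-\delta,\delta]$. Lemmas \ref{lem2} and \ref{lem3} use only the following condition, required for all outcomes $e$, all $t\in\R^n$ and all $a\in V$:
\begin{equation}\label{cond}
|\tilde\phi_i'|+|\tilde\phi_i''|+|\tilde g_i|+|\tilde g_i'|\le C,\qquad-\sum_i\tilde\phi_i'(t_i)a_i^2\ge\lambda\|a\|^2 ,
\end{equation}
with a constant $\lambda>0$.

For GLMs we take $\delta=1$. Then \eqref{cond} holds under Assumptions \ref{A1}--\ref{A3}. Indeed, $e_i$ is bounded in the binary case and $g_i\equiv1$ in the Poisson case. Moreover, $-\tilde\phi_i'(s)$ is a convex combination of $1$ and $-\phi_i'(\chi(s))$, and the latter is bounded away from zero by Assumption \ref{A3} and compactness.

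A continuous strongly monotone map of a Euclidean space to itself is a bijection. So for each nonrandom $f\in V$ there is a unique $t=t(f)\in V$ with
\begin{equation}\label{mod}
\Pi\tilde\phi(t)+f=0 .
\end{equation}
It grows at most linearly in $e$. By \eqref{cond},
\begin{equation}\label{mono}
\|t(f)-t(f')\|\le\|f-f'\|/\lambda,\qquad(f-f')\ST\{t(f)-t(f')\}\ge c\|f-f'\|^2 .
\end{equation}
Put $D=\diag(-\tilde\phi_i'(t_i))$ and $G=\diag(\tilde g_i(t_i))$, and let $D_0,G_0$ be the same matrices at $t=0$. Let $Q$ be the symmetric matrix that inverts $\Pi D\Pi$ on $V$ and vanishes on $V^\perp$. Then $\|Q\|\le1/\lambda$, $|Q_{ij}|\le\eps/\lambda$, and
\begin{equation}\label{res}
Q-\Pi=Q(I-D)\Pi=\Pi(I-D)\Pi+\Pi(I-D)Q(I-D)\Pi .
\end{equation}
From now on $\eps$ is below a sufficiently small constant. No constant depends on $f$.

\begin{lemma}\label{lem2}
Assume \eqref{cond}, and let $M$ be the $n\times n$ matrix with $M_{ij}=\nabla_jt_i$. For every outcome,
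\[
|M_{ij}|\le C\sqrt{\ell_i\ell_j},\qquad\|M\|\le C,\qquad\|M-QG\|\le C\eps,\qquad|M_{ii}-Q_{ii}G_{ii}|\le C\eps\ell_i .
\]
\end{lemma}
\begin{proof}
The $j$th column $M_j$ lies in $V$, and $x=\Delta_jM_j$ is the change in the solution when $e$ becomes $e^{(j)}$. Subtracting the two versions of \eqref{mod} gives
\[
\Pi\{\tilde\phi(t+x)-\tilde\phi(t)\}+\Delta_j\,\tilde g_j(t_j+x_j)\,\Pi_j=0,
\]
where $\tilde\phi$ refers to the outcome $e$. Take the inner product with $x$. By \eqref{cond} and \eqref{lev}, $\lambda\|x\|^2\le C|\Delta_j|\sqrt{\ell_j}\|x\|$. Hence $\|M_j\|\le C\sqrt{\ell_j}$, and \eqref{lev} gives the first claim.

Now expand the same equation by Taylor's formula, divide by $\Delta_j$ and multiply by $Q$. This gives
\[
M=QG+QN,\qquad|N_{ij}|\le CM_{ij}^2+C\ell_j1\{i=j\}.
\]
The absolute column sums of $N$ satisfy $\sum_i|N_{ij}|\le C\ell_j\le C\eps$. The $i$th row of $M$ is $\Pi_i\ST M$, so $\sum_jM_{ij}^2\le\ell_i\|M\|^2$. The absolute row sums of $N$ are therefore at most $C\eps(1+\|M\|^2)$. The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Thus
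\[
\|N\|\le C\eps(1+\|M\|),\qquad\|M\|\le C+C\eps\|M\| .
\]
For small $\eps$ this yields $\|M\|\le C$ and $\|QN\|\le C\eps$. Finally, $|(QN)_{ii}|\le(\eps/\lambda)\sum_r|N_{ri}|\le C\eps\ell_i$.
\end{proof}

\begin{lemma}\label{lem3}
Assume \eqref{cond}.
\begin{itemize}
\item[(i)] For each $q\ge1$, $\E|t_i-\E t_i|^q\le C_q\ell_i^{q/2}$.
\item[(ii)] If $0<s\le1$ and $\eps\le cs^2/2$, then $P(\|t-\E t\|_\infty>s)\le(2p/\eps)e^{-cs^2/\eps}$.
\item[(iii)] For a unit vector $a\in V$, each of $\E\|(Q-\Pi)a\|^2$, $\E\|\Pi(I-D)a\|^2$, $\E\|(G-G_0)a\|^2$ and $\Var(a\ST t-a\ST G_0e)$ is at most
\[
C\big\{\eps+\|\E t\|_\infty^2+\E\|\Pi(I-D_0)a\|^2\big\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{lem2}, \eqref{conc} applies to $t_i$ with $v_0=C\ell_i$ and $b_0=C\sqrt{\eps\ell_i}$. Integrating the tail gives (i).

For (ii), we may ignore indices with $\ell_i=0$. Put $x_i=\sqrt{\eps/\ell_i}\ge1$ and $\theta=cs^2/\eps\ge2$. The $i$th tail probability is at most $2e^{-\theta x_i}\le2e^{-\theta}x_i^{-2}$, and $\sum_ix_i^{-2}=p/\eps$.

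For (iii), both $\|(D-D_0)a\|^2$ and $\|(G-G_0)a\|^2$ are at most $C\sum_ia_i^2t_i^2$. By (i), the mean of this sum is at most $C(\eps+\|\E t\|_\infty^2)$. By \eqref{res}, $\|(Q-\Pi)a\|\le C\|\Pi(I-D)a\|$. This proves the first three bounds. The vector of discrete derivatives of $a\ST t-a\ST G_0e$ is
\[
M\ST a-G_0a=(M-QG)\ST a+G(Q-\Pi)a+(G-G_0)a .
\]
The last bound now follows from \eqref{ibp} and Lemma \ref{lem2}.
\end{proof}

For a GLM we have $G_0=I$ and $I-D_0=\diag(e_ig_i'(0))$. Therefore, for unit $a\in V$,
\begin{equation}\label{d0}
\E\|\Pi(I-D_0)a\|^2=\sum_ia_i^2g_i'(0)^2\ell_i\le C\eps .
\end{equation}

\begin{lemma}\label{lem4}
Under Assumptions \ref{A1}--\ref{A3}, there is a unique $f^\circ\in V$ such that $t^\circ=t(f^\circ)$ has mean zero. It satisfies
\begin{equation}\label{lin}
\E(a\ST t^\circ-a\ST e)^2\le C\eps\|a\|^2\qquad\text{for all }a\in V.
\end{equation}
Moreover, $f^\circ=\Pi\zeta$ for a vector $\zeta$ with $|\zeta_i-\gamma_i\ell_i|\le C\eps\ell_i$.
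\end{lemma}
\begin{proof}
By \eqref{mono}, the map $f\mapsto\E t(f)$ is continuous and strongly monotone, so it has a unique zero. Lemma \ref{lem3}(iii) and \eqref{d0} give \eqref{lin}. Write $t=t^\circ$. Taking expectations in \eqref{mod} shows that $f^\circ=\Pi\zeta$ with
\[
\zeta_i=-\E\tilde m_i(t_i)-\E\{e_i\tilde g_i(t_i)\}.
\]
We evaluate both terms. All derivatives of $\tilde m_i$ and $\tilde g_i$ of a given positive order are uniformly bounded. Since $\E t_i=0$ and $\E t_i^2\le C\ell_i$, any nonrandom function $\varphi$ with bounded second derivative satisfies
\begin{equation}\label{smooth}
\E\varphi(t_i)=\varphi(0)+O(\ell_i).
\end{equation}

\emph{Step 1: the mean of $Q$.} By \eqref{ibp} and Lemma \ref{lem2}, $|\E\{e_i\tilde g_i'(t_i)\}|\le C\E|M_{ii}|\le C\ell_i$. With \eqref{smooth}, this gives $\E D_{ii}=1+O(\eps)$ and $\E G_{ii}=1+O(\eps)$. The second form of \eqref{res} and Lemma \ref{lem3}(iii) then yield, for $a\in V$,
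\begin{equation}\label{EQ}
|\E\,a\ST(Q-\Pi)a|\le C\eps\|a\|^2,\qquad\E\|(Q-\Pi)a\|^2\le C\eps\|a\|^2 .
\end{equation}

\emph{Step 2: the moments of $t_i$.} By \eqref{ibp}, $\E\{(a\ST t)(a\ST e)\}=\E\,a\ST Ma$. Up to $O(\eps\|a\|^2)$, this is the mean of
\[
a\ST QGa=\|a\|^2+a\ST(Q-\Pi)a+a\ST(G-I)a+\{(Q-\Pi)a\}\ST(G-I)a .
\]
Each of the last three terms has mean $O(\eps\|a\|^2)$, by Step 1, Lemma \ref{lem3}(iii) and the Cauchy--Schwarz inequality. Together with \eqref{lin}, this gives $\E(a\ST t)^2=\|a\|^2\{1+O(\eps)\}$. Taking $a=\Pi_i$, we get
\[
\E t_i^2=\ell_i+O(\eps\ell_i).
\]
Next put $x_i=\Pi_i\ST e$. Then $|\E x_i^3|\le C\sum_j|\Pi_{ij}|^3\le C\eps\ell_i$. By \eqref{lin} and Lemma \ref{lem3}(i),
\[
|\E t_i^3-\E x_i^3|\le\{\E(t_i-x_i)^2\}^{1/2}\{\E(t_i^2+t_ix_i+x_i^2)^2\}^{1/2}\le C\sqrt{\eps\ell_i}\,\ell_i\le C\eps\ell_i .
\]
Also $\E t_i^4\le C\eps\ell_i$. A fourth-order Taylor expansion now gives
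\begin{equation}\label{Em}
\E\tilde m_i(t_i)=\tfrac12m_i''(0)\ell_i+O(\eps\ell_i).
\end{equation}

\emph{Step 3: the term containing $e_i$.} Let $\varphi=\tilde g_i'\tilde g_i$. By \eqref{ibp} and Lemma \ref{lem2},
\[
\E\{e_i\tilde g_i(t_i)\}=\E\{\tilde g_i'(t_i)M_{ii}\}+O(\ell_i^2)=\E\{\varphi(t_i)Q_{ii}\}+O(\eps\ell_i).
\]
Taking $a=\Pi_i$ in \eqref{EQ} gives $\E Q_{ii}=\ell_i+O(\eps\ell_i)$ and $\E(Q_{ii}-\ell_i)^2\le C\eps\ell_i^2$. Write
\[
\varphi(t_i)Q_{ii}=\varphi(0)Q_{ii}+\{\varphi(t_i)-\varphi(0)\}\ell_i+\{\varphi(t_i)-\varphi(0)\}(Q_{ii}-\ell_i).
\]
By \eqref{smooth} and the Cauchy--Schwarz inequality, the mean of this expression is $g_i'(0)\ell_i+O(\eps\ell_i)$. Adding \eqref{Em} and using \eqref{taylor} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}.}
Set $A_n^*=Z\ST W^{1/2}\zeta$. It has the form \eqref{Astar}, and $\|F_n^{-1/2}A_n^*\|=\|f^\circ\|$. In our coordinates, $S_n+A_n^*=0$ reads $\Pi\phi(t)+f^\circ=0$. Choose $c_0$ so small that the bound in Lemma \ref{lem3}(ii) with $s=1/2$ tends to zero. Then the event $\mathcal E=\{\|t^\circ\|_\infty\le1/2\}$ has probability tending to one.

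(i) On $\mathcal E$ we have $\tilde\phi(t^\circ)=\phi(t^\circ)$, so $t^\circ$ is a root. It is unique because $L_n$ is strictly concave, and it is efficient by \eqref{lin}.

(ii) Suppose $\|f^\circ\|\to0$. Then $\|t(0)-t^\circ\|\to0$ by \eqref{mono}. On $\mathcal E$ and for large $n$, we have $\|t(0)\|_\infty\le1$. So $t(0)$ is the MLE, and it is efficient.

Conversely, suppose $\|f^\circ\|$ is bounded away from zero along a subsequence, and put $a=f^\circ/\|f^\circ\|$. Work on the part of $\mathcal E$ where the MLE $\hat t$ exists. Let $x=\phi(\hat t)-\phi(t^\circ)$, so that $\Pi x=f^\circ$, and put
\[
\Gamma=(f^\circ)\ST(t^\circ-\hat t)=\sum_ix_i(t_i^\circ-\hat t_i).
\]
Each summand is nonnegative, because $\phi_i$ is decreasing. If $|t_i^\circ-\hat t_i|\le1/2$, the summand is at least $cx_i^2$, because $\phi_i$ is Lipschitz on $[-1,1]$. Otherwise it is at least $|x_i|/2$. Splitting the sum $a\ST x$ in the same way gives
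\[
\|f^\circ\|=a\ST x\le C\sqrt\Gamma+2\Gamma .
\]
Hence $a\ST t^\circ-a\ST\hat t=\Gamma/\|f^\circ\|\ge c\min(\|f^\circ\|,1)$. Since $a\ST t^\circ\to_dN(0,1)$, the MLE is not efficient.

(iii) We have $\|F_n^{-1/2}\{A_n^*-A_n(\beta_0)\}\|^2\le\sum_i(\zeta_i-\gamma_i\ell_i)^2\le C\eps^3p$.

(iv) By \eqref{mono} and Lemma \ref{lem4},
\begin{equation}\label{dist}
\|t(0)-t^\circ\|\le C\sqrt{\eps p},\qquad\|t(0)-t^\circ\|_\infty\le C\sqrt{\eps^2p},
\end{equation}
where the second bound uses \eqref{lev}. So $t(0)$ is the MLE on $\mathcal E$ for large $n$, and $\|\E t(0)\|_\infty\to0$. Lemma \ref{lem3}(iii) and \eqref{d0} give $a\ST\{t(0)-\E t(0)\}=a\ST e+o_p(1)$. Define $b_n$ by $W^{1/2}Zb_n=\E t(0)$.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor1}.}
The hypotheses of Theorem \ref{thm2} hold. In (i), sufficiency follows from Theorem \ref{thm1}. For necessity, use $\|F_n^{-1/2}A_n^*\|\ge|x\ST A_n^*|/(x\ST F_nx)^{1/2}$.

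In the Poisson case, choose $x$ with $z_i\ST x=1$ for all $i$. Then \eqref{Astar} gives $x\ST A_n^*=p\{1/2+O(\eps)\}$. In the binary cases, take $x=\beta_0$. Here $\eta h''(\eta)/h'(\eta)$ equals $-\eta\tanh(\eta/2)$ or $-\eta^2$, so $x\ST A_n^*\le-c\sum_i\ell_i\eta_i^2+C\eps p$. In all cases $x\ST F_nx\le Cn$. Thus $\|F_n^{-1/2}A_n^*\|$ is at least a constant multiple of $p/\sqrt n$, and Theorem \ref{thm2}(ii) applies.

In (ii), the $e_i$ are symmetric signs, and replacing $e$ by $-e$ replaces $t(0)$ by $-t(0)$. So $\E t(0)=0$ and $f^\circ=0$.\qed

\bigskip
\noindent\textbf{C\quad Proof of Theorem \ref{thm3}}
\medskip

Define
\[
\omega_i(s)=\frac{w(\eta_i(\chi(s)))}{w_i},\qquad\pi_i(s)=\frac{\omega_i(s)}{\sqrt{w_i}}\cdot\frac{h''}{2h'}\big(\eta_i(\chi(s))\big).
\]
These functions and their first two derivatives are bounded, and $\omega_i\ge c$. Let $\Omega=\diag(\omega_i(t_i))$. Let $R(t)$ invert $\Pi\Omega\Pi$ on $V$ and vanish on $V^\perp$, and put $\Lambda_i(t)=\pi_i(t_i)R_{ii}(t)$. For $\|t\|_\infty\le1$, Firth's equation is
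\[
\Phi(t):=\Pi\tilde\phi(t)+\Pi\Lambda(t)=0 .
\]
Note that $\Lambda_i(0)=\gamma_i\ell_i$.

\begin{lemma}\label{lem5}
The Jacobian of $\Lambda$ has norm at most $C\eps$ everywhere. If $B$ is the Jacobian at zero, then $\|\Lambda(t)-\Lambda(0)-Bt\|\le C\eps\|t\circ t\|$.
\end{lemma}
\begin{proof}
We have $R_{ii}\le C\ell_i$ and $\sum_jR_{ij}^2\le C\ell_i$. So the symmetric matrix $R\circ R$ has norm at most $C\eps$. The first claim follows from
\[
\partial\Lambda_i/\partial t_j=\pi_i'R_{ii}1\{i=j\}-\pi_iR_{ij}^2\omega_j' .
\]
Let dots denote derivatives along the segment $s\mapsto st$. Then $\dot R=-R\dot\Omega R$ and $\ddot R=2R\dot\Omega R\dot\Omega R-R\ddot\Omega R$. Hence $|\dot R_{ii}|\le C\sum_jR_{ij}^2|t_j|$ and $|\ddot R_{ii}|\le C\sum_jR_{ij}^2t_j^2$. It follows that $|\ddot\Lambda_i|\le C(\ell_it_i^2+\sum_jR_{ij}^2t_j^2)$, and so $\|\ddot\Lambda\|\le C\eps\|t\circ t\|$. Integrating twice gives the second claim.
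\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm3}.}
Put $J=\Pi B\Pi$, $x=Je$ and $t^*=t^\circ+x$. Since $\|J\|\le C\eps$, we have $\E x_i^4\le C(\eps^2\ell_i)^2$ and $\E\|x\|^2\le C\eps^2p$. We show that $t^*$ is nearly a root. Write
\begin{align*}
\Phi(t^*)={}&\{\Pi\Lambda(0)-f^\circ\}+\Pi\{\tilde\phi(t^*)-\tilde\phi(t^\circ)+x\}\\
&+\Pi B(t^*-\Pi e)+\Pi\{\Lambda(t^*)-\Lambda(0)-Bt^*\}.
\end{align*}
Each of the four terms has mean squared norm at most $C\eps^3p$, for the following reasons.
\begin{itemize}
\item For the first term, this is Lemma \ref{lem4}.
\item In the second term, the $i$th entry in braces is $g_i'(0)e_ix_i+O\{(|t_i^\circ|+|x_i|)|x_i|\}$. Apply Lemma \ref{lem1} to the first part and the fourth moment bounds to the second. Both give $C\eps^2\sum_i\ell_i^2$.
\item For the third term, \eqref{lin} with $a=\Pi_i$ gives $\E\|t^\circ-\Pi e\|^2\le C\eps p$, and $\|B\|\le C\eps$.
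\item For the fourth term, use Lemma \ref{lem5} and $\E(t_i^*)^4\le C\ell_i^2$.
\end{itemize}
By \eqref{cond} and Lemma \ref{lem5}, $-\Phi$ is strongly monotone on $V$ with constant $\lambda/2$. It therefore has a unique zero $t^F$, and
\[
\|t^F-t^*\|\le2\|\Phi(t^*)\|/\lambda=O_p(\sqrt{\eps^3p})=o_p(1).
\]
The condition $\eps^3p\to0$ implies $\eps\to0$ and $\eps\log p\to0$. Hence $\|t^\circ\|_\infty=o_p(1)$ by Lemma \ref{lem3}(ii). Also $\|x\|_\infty\le\sqrt\eps\|x\|=o_p(1)$. So $\|t^F\|_\infty=o_p(1)$, and $t^F$ solves Firth's equation with probability tending to one. For unit $a\in V$ we have $a\ST x=O_p(\eps)$, and \eqref{lin} gives $a\ST t^F=a\ST e+o_p(1)$.

It remains to treat the global maximum in logistic and Poisson regression, where $w=h'=b''$. Put $\hat\eta_i=z_i\ST\hat\beta^F$ and $s_i=z_i\ST(\beta-\hat\beta^F)$. For a function $\varphi$, let $r_i[\varphi]=\varphi(\hat\eta_i+s_i)-\varphi(\hat\eta_i)-\varphi'(\hat\eta_i)s_i$. Since $\log\det$ is concave,
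\[
\log\det F_n(\beta)-\log\det F_n(\hat\beta^F)\le\sum_i\ell_i(\hat\beta^F)\{w(\hat\eta_i+s_i)/w(\hat\eta_i)-1\}.
\]
Add half of this bound to $L_n(\beta)-L_n(\hat\beta^F)$. The terms linear in $s$ cancel by Firth's equation. The increase in the penalized log-likelihood is thus at most
\[
\sum_i\big\{-r_i[b]+C\eps\,|r_i[w]|\big\}.
\]
In the Poisson case $r_i[w]=r_i[b]$. In the logistic case $|r_i[w]|\le C\min(s_i^2,|s_i|)\le Cr_i[b]$, because $\hat\eta_i$ is bounded. For small $\eps$, the sum is negative unless $s=0$.\qed

\bigskip
\noindent\textbf{D\quad Proof of Theorem \ref{thm4}}
\medskip

Take $W=I$ and $\phi_i(s)=\psi(\xi_i-s)/\kappa$. A stationary point near which the convex loss is strictly convex is its unique minimizer. It suffices to find such a point $t$ with $a\ST t=a\ST\psi(\xi)/\kappa+o_p(1)$ for unit $a\in V$, because Lyapunov's theorem then applies.

We use the matrix Chernoff inequality \citep[Theorem 1.1]{tropp} in the following form. If the $d_i\in[0,C]$ are independent with common mean $\mu>0$, then
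\begin{equation}\label{chern}
P\Big(\sum_id_ia_i^2\ge\tfrac\mu2\|a\|^2\text{ for all }a\in V\Big)\ge1-p\,e^{-\mu/(8C\eps)} .
\end{equation}

(i) The proof of Theorem \ref{thm1} applies without change, with $e_i=\psi(\xi_i)/\kappa$.

(ii) Write $\xi_i=e_i|\xi_i|$ with independent symmetric signs $e_i$, and condition on all the $|\xi_i|$. Then $\phi_i=m_i+e_ig_i$, where
\[
m_i(s)=\frac{\psi(|\xi_i|-s)-\psi(|\xi_i|+s)}{2\kappa},\qquad g_i(s)=\frac{\psi(|\xi_i|-s)+\psi(|\xi_i|+s)}{2\kappa}.
\]
Since $\psi'$ is even, $d_i=\psi'(\xi_i)/\kappa=-m_i'(0)$ is fixed by the conditioning. For small $c_0$, the event in \eqref{chern} with $\mu=1$ has probability tending to one. We have $|\tilde\phi_i'+d_i|\le C\delta$ everywhere. So on this event \eqref{cond} holds with $\lambda=1/4$, once $\delta$ is a small enough constant.

The solution $t=t(0)$ is an odd function of $e$, so its conditional mean is zero. For small $c_0$, Lemma \ref{lem3}(ii) gives $\|t\|_\infty\le\delta/2$ with probability tending to one. Then $t$ is the required stationary point. Here $G_0e=\psi(\xi)/\kappa$ and $D_0=\diag(d_i)$. By Lemma \ref{lem3}(iii), the conditional second moment of $a\ST t-a\ST\psi(\xi)/\kappa$ is at most $C\eps+C\|\Pi(I-D_0)a\|^2$. The unconditional mean of this bound is at most $C\eps$.

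(iii) The error law is a mixture of the uniform law on $[-k/2,k/2]$, with a small weight $\mu>0$, and a symmetric law whose density is still bounded away from zero on $[-k-1,k+1]$. Condition on the set $U$ of indices drawn from the uniform component. Work on the event in \eqref{chern} with $d_i=1\{i\in U\}$.

Let $\bar\xi_i$ be $\xi_i$ clipped to $[-k-1,k+1]$. By the quantile transform, the $\bar\xi_i$ are odd and uniformly Lipschitz functions of independent standard normal variables. Let $\psi_i$ be the identity for $i\in U$, and $\psi_i=\psi$ otherwise. Let $t\in V$ solve
\begin{equation}\label{hub}
\Pi\big(\psi_i(\bar\xi_i-t_i)\big)_{i\le n}=0 .
\end{equation}
By strong monotonicity, $t$ is unique, odd and $(2/\mu)$-Lipschitz in $\bar\xi$. By \eqref{lev} and Gaussian concentration, $P(|t_i|>s\mid U)\le2e^{-cs^2/\ell_i}$. Summing as in Lemma \ref{lem3}(ii) shows that, for small $c_0$, $\|t\|_\infty<\min(1,k/2)$ with probability tending to one. On that event \eqref{hub} coincides near $t$ with the original equation.

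Let $D=\diag(\psi_i'(\bar\xi_i-t_i))$ and $D_0=\diag(\psi'(\xi_i))$, and let $Q$ invert $\Pi D\Pi$ on $V$. Differentiate \eqref{hub} in the normal variables. The chain rule for Lipschitz functions gives $\partial t=QD\,\partial\bar\xi$ almost everywhere. Also $Qa-a/\kappa=Q(\kappa I-D)a/\kappa$. By the Gaussian Poincar\'e inequality, the odd variable $a\ST t-a\ST\psi(\xi)/\kappa$ has conditional second moment at most the conditional mean of
\[
C\|DQa-D_0a/\kappa\|^2\le C\|(D-D_0)a\|^2+C\|\Pi(D_0-\kappa I)a\|^2 .
\]
The last term has unconditional mean at most $C\eps$. The $i$th entries of $D$ and $D_0$ differ only if $\big||\xi_i|-k\big|\le|t_i|$. The probability of this tends to zero uniformly in $i$, so the mean of the first term also tends to zero.\qed

\bigskip
\noindent\textbf{E\quad Proof of Theorem \ref{thm5}}
\medskip

On each client the largest leverage is at most $\eps'=CKp/n=o(n^{-1/4})$, and $\eps'^2p\to0$. Apply Lemma \ref{lem3}(ii) and \eqref{dist} to each client and take a union bound. With probability tending to one, every local MLE equals the corresponding solution $t(0)$ of \eqref{mod}.

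By \eqref{lin} and \eqref{dist}, these solutions satisfy $\E\|t(0)-\Pi e\|^2\le C\eps'p$. On the scale of $\beta$, each one differs from its centered linear term by at most $C(\eps'p/n_k)^{1/2}\le CKp/n$ in $L^2$. The linear terms are independent across clients. Therefore
\[
\|\bar\beta-\beta_0\|=O_p(\sqrt{p/n}+Kp/n)=o_p(n^{-1/4}).
\]

Now use the pooled coordinates, in which $\|\bar t\|=o_p(n^{1/4})$. By \eqref{four}, $\|a\circ a\|\le C\|a\|^2/\sqrt n$ for $a\in V$. Hence $\|\bar t\circ\bar t\|=o_p(1)$ and $\|\bar t\|_\infty=o_p(1)$. With $R$ as in Appendix C,
\[
\|R(\bar t)-\Pi\|\le C\sup_{a\in V,\,\|a\|=1}\sum_ia_i^2|\bar t_i|\le C\|\bar t\|/\sqrt n=o_p(n^{-1/4}).
\]
In the binary case, Hoeffding's inequality gives $P(|a\ST(I-D_0)a|>s)\le2e^{-cns^2}$ for unit $a\in V$. A $1/4$-net with at most $9^p$ points then yields $\|\Pi(I-D_0)\Pi\|=O_p(\sqrt{p/n})=o_p(n^{-1/4})$. In the Poisson case this matrix is zero.

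Taylor's formula now gives $\|\Pi\phi(\bar t)-(\Pi e-\bar t)\|=o_p(1)$. In particular, $\|\Pi\phi(\bar t)\|=o_p(n^{1/4})$. The one-step estimator is $\bar t+R(\bar t)\Pi\phi(\bar t)$, which is therefore within $o_p(1)$ of $\Pi e$.\qed

\end{document}
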